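# Near-Optimal Minimax Navigation with Polynomial Planning Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

A robot that knows a maze but not its pose has to plan in a belief space of exponential size. Koenig's Min-Max LRTA* eventually learns a worst-case optimal behavior in this space, but its guarantees grow with the number of beliefs. We ask how close to worst-case optimal a robot can get with polynomial planning time.

We introduce Staged Probing, a deterministic method that interleaves planning and plan executions. In mazes with $n$ poses and exact actuators and sensors, it solves localization tasks, and goal-directed navigation tasks with arbitrary sets of goal poses, within a factor $O(\log^2 n)$ of the minimax goal distance on its first run. Given a prior on the start poses, it attains this factor for the worst-case and the average-case plan-execution time simultaneously. Its only subroutine is a recent orienteering algorithm of Belgi and Nutov.

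The exponent two is optimal unless NP has quasi-polynomial Las Vegas algorithms, even for methods that learn over polynomially many runs. Exact actuation matters as well. If one forward action in every block of $B$ can fail unnoticed, where $B$ is part of the input, then it is NP-hard to approximate goal-directed navigation within $n^{1/2-\varepsilon}$.

## 1 Introduction

Agents that cannot observe their state completely often act before they have finished planning. They execute more actions than necessary but avoid planning for contingencies that never arise. A theory of such agents should say how many additional actions it takes to make planning tractable.

Koenig [11] studied this trade-off for a robot that knows a maze but not its location and orientation (pose). In a *localization task*, the robot has to determine its pose. In a *goal-directed navigation task*, it has to reach a goal pose and know that it has done so. His method, Min-Max LRTA*, eventually needs no more actions than a worst-case optimal plan. However, its bounds on memory and on the first run are exponential in the size of the maze, and he left open where the method breaks down.

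For localization, the trade-off is now largely understood. Koenig, Mitchell, Mudgal, and Tovey [12] gave an $O(\log^3 n)$-approximation and a conditional lower bound of $\log^{2-\varepsilon} n$. Substituting the recent algorithm of Belgi and Nutov [1] into their method gives $O(\log^2 n)$. This also handles navigation to a single goal pose, since a robot that knows it is in that pose has localized itself.

Navigation to a set of goal poses is different, because it need not involve localization [11, Figure 8]. Consider a building with many nearly identical wings, most of which have a charging station in the same room. The robot may need a long trip to learn which wing it is in, but only a short one to rule out the wings that lack the station. It therefore has to decide where to stop and which poses to rule out. Any unexpected observation can make both decisions obsolete and waste the travel invested in them. The direct approach pays another logarithmic factor for this waste.

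We show that the waste can be avoided. Our method, *Staged Probing*, orders its travel so that a decision can become obsolete late only if the belief shrinks by a correspondingly large factor. We prove three results.

First, with exact actuators and sensors, Staged Probing executes $O(D\log(2D)\log(2k))$ actions, where $k$ is the number of possible start poses and $D$ is the minimax goal distance. Its planning time and memory are polynomial in $k$ and $D$. With suitable weights, it is within $O(\log^2 n)$ of optimal in both the worst case and the average case.

Second, under the complexity assumption above, no deterministic polynomial-time method achieves a factor of $\log^{2-\varepsilon}n$ for either task, even after polynomially many runs from the same start pose. This adapts the reduction of [12].

Third, unless P = NP, no polylogarithmic factor is possible for goal-directed navigation if forward actions can fail unnoticed at a small rate that is part of the input.

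We begin with the existing approach to localization and then extend it to goal-directed navigation. We then analyze the resulting method, describe its features, compare it with other approaches, and turn to actuator uncertainty.

## 2 Localization: Probing Predictions

We use the model of [11]. A maze is a finite set of free grid squares. $P$ is the set of poses and $n:=|P|$. The robot can turn left, turn right, or move forward if no wall is in front of it. In pose $p$ it observes $o(p)$, the presence of walls on its four sides. Its start pose lies in a given set $b_{start}\subseteq P$ of $k$ poses that share one observation.

The *belief* of the robot is the set of current poses that are consistent with its observations. A *goal belief* is a singleton for localization tasks and a subset of a given nonempty set $P_{goal}$ for navigation tasks. A *plan* $\Pi$ maps observation histories to actions and stops in a goal belief from every start pose $p\in b_{start}$, after $t_\Pi(p)$ actions. The minimax goal distance is
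$$D:=gd(b_{start})=\min_\Pi\ \max_{p\in b_{start}}t_\Pi(p).$$
All logarithms have base two.

The robot always knows its *relative pose* $x\in\mathbb Z^2\times\mathbb Z_4$, which is its displacement and rotation from the start. The initial relative pose is $x_0$. We write $p\oplus x$ for the pose that results from applying $x$ to $p$. We set $o(p,x):=o(p\oplus x)$, or $o(p,x):=\bot$ if the square of $p\oplus x$ is not free. Since $p\mapsto p\oplus x$ is injective, we can describe what the robot knows by sets of start poses.

Every start pose has a positive integer *weight* $w(p)$. The weight of a set is the sum of the weights of its poses, and $K:=w(b_{start})$. The reader can take all weights to be one until Section 5.2.

**Definition 1** *Let $c$ be a nonempty set of start poses. Its* prediction *$r_c(x)$ is the value of $o(p,x)$ that has the largest total weight among the $p\in c$, with ties broken in a fixed way.*

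We use one property of predictions repeatedly:

$$\text{for every } v\ne r_c(x),\qquad w(\{p\in c: o(p,x)=v\})\le w(c)/2. \tag{1}$$

**Definition 2** *Let the* look-ahead *$L\ge1$ be given. A* route *for $c$ is a sequence $x_0,\dots,x_\ell$ of relative poses, generated by $\ell\le L$ actions, that moves forward from $x_i$ only if $r_c(x_i)$ is an observation without a wall in front. A pose $p\in c$* confirms *the route if $o(p,x_i)=r_c(x_i)$ for all $i$. Otherwise the route* refutes *$p$.*

A *probe* is a route stored together with its predictions. The robot executes a probe by following the route until it ends or an observation differs from the stored prediction. It then turns around, retraces its actions, and turns around again, which returns it to $x_0$. A probe is executable from every start pose and takes at most $2L+4\le 6L$ actions. Its *outcome* is the sequence of observations on the way out.

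Finding a good route is a planning task without contingencies. We use the following result for it.

**Theorem 1 (Belgi and Nutov [1])** *There is a deterministic polynomial-time $O(\log N)$-approximation for directed submodular orienteering. The input is a directed graph with $N$ vertices and arc lengths, two vertices, a budget, and a monotone submodular function on the vertex sets. The objective is to maximize the value of a walk between the two vertices whose length is within the budget.*

At most $8L^2+8L+4$ relative poses lie within $L$ actions of $x_0$. For $Z\subseteq c$, the weight of the poses of $Z$ that a route refutes is a coverage function of the relative poses on the route, and thus monotone and submodular. We give every permitted action length one, add an end vertex that is one step from every relative pose, and use the budget $L+1$.

Theorem 1 then gives a procedure $\mathrm{Route}(c,Z,L)$. It returns a route for $c$ that refutes at least $1/\alpha(L)$ times as much weight of $Z$ as any other route for $c$. Here $\alpha(L):=C\log(2L)$ for an absolute constant $C\ge1$.

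The localization method of [12] is, in essence, to probe repeatedly. If an observation differs from the prediction, the belief halves by (1). Otherwise, the refuted poses are eliminated. An optimal plan shows that some route of length at most $D$ refutes all poses but one. Thus, $O(\alpha(D)\log k)$ probes suffice.

## 3 Goal-Directed Navigation: Staged Probing

For navigation, an optimal plan may stop after refuting only a tiny part of the belief. The robot therefore has to aim at a particular way of finishing the task.

**Definition 3** *A* candidate *for a set $b$ of start poses and a look-ahead $L$ is a pair $(V,F)$ of a route $V$ for $b$ and a set $F\subseteq b$.*

- *For navigation tasks, there is one candidate for each relative pose $x$ at which a route for $b$ ends. $V$ is a fixed such route. $F$ consists of the $p\in b$ that $V$ refutes or that satisfy $p\oplus x\notin P_{goal}$.*
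- *For localization tasks, there is one candidate for each $p\in b$. $V$ is the route without actions and $F=b\setminus\{p\}$.*

A robot at $x_0$ that knows its start pose to be in $b\setminus F$ solves the task by executing $V$.

The direct approach picks a candidate and uses $O(\alpha(D)\log k)$ probes to refute $F$. The last of these probes might produce an unexpected observation that only halves the belief, after which the robot starts over. This gives a bound of $O(\alpha(D)\log^2k)$ probes.

Staged Probing places shorter stages in front of this expensive one. The last stage tries to rule out $F$. Every earlier stage tries to rule out most of the poses for which the next stage would give up. The bounds on the lengths of the stages double from one stage to the next.

Let $J\ge0$ be the smallest integer with $2^{2^J}>w(b)$, and define the thresholds
$$\theta_j:=w(b)\,2^{-2^j}\qquad\text{for } j=0,\dots,J.$$
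Then $\theta_J<1$.

The *refinement method* (Figure 1) plans all stages together. For each stage $j$, it maintains a list of probes for every pose and a partition of $b$ into *classes*. The partition of each stage refines that of the previous stage. Every class is either *open* or *closed*. The *suspects* of a class $c$ of stage $j$ are
$$
S(c):=\begin{cases}c\cap F&\text{if } j=J,\\ \text{the union of the open classes of stage } j+1 \text{ inside } c&\text{otherwise.}\end{cases}
$$

> 1. For every stage, make $b$ its only class and mark that class open. Make all lists empty.
> 2. If an open class $c$ of some stage $j$ has $w(S(c))\le\theta_j$, then close it and go to 2.
> 3. Look for an open class $c$ of some stage $j$ and a set $Z\in\{c,S(c)\}$ such that $\mathrm{Route}(c,Z,L)$ refutes poses of $Z$ of weight at least $w(Z)/(4\alpha(L))$. If there is none, go to 6.
> 4. Append the probe of this route to the stage-$j$ list of every pose in $c$.
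> 5. Split $c$, and all classes of later stages inside $c$, according to the outcome of the probe. The parts inherit their marks. Go to 2.
> 6. *Accept* if no open class of stage 0 has weight larger than $\frac23w(b)$.

Figure 1: Refinement Method for $b$, $L$, and $(V,F)$

Probes are never removed, and closed classes are never reopened. A split at an early stage can therefore allow later stages to make new progress, but it cannot undo their earlier progress.

Figure 2 shows the complete method. We call the part of a run from one execution of Line 2 until the next, or until the robot stops, an *episode*.

> 1. $b:=b_{start}$.
> 2. Find the smallest integer $L\ge1$ for which the refinement method accepts some candidate $(V,F)$. Keep the resulting lists and classes.
> 3. $j:=0$.
> 4. Execute the probes of stage $j$. Let $c$ be the class of stage $j$ that matches the outcomes of this episode.
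> 5. If $c$ is open, then set $b:=c$ and go to 2.
> 6. If $j<J$, then set $j:=j+1$ and go to 4.
> 7. Execute $V$ and stop.

Figure 2: Staged Probing

## 4 Analysis of the Plan-Execution Time of Staged Probing

### 4.1 Assumptions

As in [11], we assume that actuators and sensors are exact, that every pose can be reached from every other pose, and that localization is possible. A homing sequence of at most $(n-1)^2$ actions followed by a shortest path then solves every task [11, Section 6.3.2], so that $D<n^2$. We also assume that $b_{start}$ is not a goal belief. Every plan then executes at least one action.

### 4.2 Properties of the Classes

We first show that the stages are short. Each probe shrinks either the class or its set of suspects, and the class is closed before either weight falls below the threshold.

**Theorem 2** *The refinement method terminates after at most $2(J+1)|b|$ closings and splits. At termination:*

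*(a) Every closed class $c$ of stage $j$ satisfies $w(S(c))\le\theta_j$.*

*(b) Every stage-$j$ list contains at most $7\alpha(L)2^j$ probes.*

*(c) A robot that starts in an unknown pose of $b$ can execute the lists of that pose in the order of the stages. After stage $j$, it knows the class of stage $j$ that contains the pose.*

**Proof:** Write $\alpha=\alpha(L)$. A route chosen on Line 3 refutes some pose of $c$. By (1), the poses that share the outcome of a refuted pose have at most half the weight of $c$. Thus, Line 5 splits $c$ properly, which can happen fewer than $|b|$ times per stage. There are at most $|b|$ closings per stage, since a pose in a closed class remains in a closed class.

(a) The inequality holds when a class is closed. Afterwards, classes only get split, and the union of the open classes of each stage only shrinks.

(b) Fix a pose $p$ and a stage $j$. Let $c_i$ be its class and $S_i$ the suspects of that class just before the $i$th probe is appended to its stage-$j$ list. Both sequences are decreasing. Line 3 is reached only if Line 2 does not apply, and thus $w(c_i)\ge w(S_i)>\theta_j$.

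If $p$ confirms the $i$th route, then all refuted poses leave its class, and $c_i$ or $S_i$ loses at least a fraction $1/(4\alpha)$ of its weight. Otherwise, $c_i$ loses at least half of its weight. Hence
$$
\theta_j^2<w(c_i)\,w(S_i)\le\Big(1-\frac1{4\alpha}\Big)^{i-1}w(b)^2 .
$$
It follows that $i-1<4\alpha\cdot2^{j+1}\ln2<6\alpha2^j$, and so $i\le7\alpha 2^j$.

(c) Consider two poses that are in the same class of stage $j-1$ at termination, or any two poses of $b$ if $j=0$. No split at an earlier stage ever separated them. They therefore stayed in the same class of stage $j$ until a stage-$j$ probe had different outcomes for them, if one ever did. Their stage-$j$ lists agree up to and including that probe. By induction, the outcomes seen so far determine the next probe, the end of the stage, and the class. ■

The next theorem is the central step. It shows that the look-ahead never exceeds what a good plan needs.

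The idea is to compare the open classes with the route that this plan takes if all predictions for $b$ come true. The refinement method does not know that route. However, no route splits off much of a class that remains open, so the class either mostly follows the plan's route or mostly leaves it. Suspects that leave the route force their whole class to leave it. This argument passes from stage to stage without any loss.

**Theorem 3** *Let $\emptyset\ne b\subseteq b_{start}$ and $L\ge1$. Assume that there is a plan $\Pi$ with $w(\{p\in b:t_\Pi(p)\le L\})\ge w(b)/2$. Then the refinement method accepts some candidate for $b$ and $L$.*

**Proof:** Simulate $\Pi$, answering with $r_b(x)$ at every relative pose $x$. Continue as long as some pose of $b$ confirms the route so far, $\Pi$ does not stop, and fewer than $L$ actions have been executed. The result is a route $W$ for $b$. Let $\Lambda\subseteq b$ be the set of poses that confirm $W$. There are two cases.

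*Case 1: $\Lambda\ne\emptyset$ and $\Pi$ stops at the end $x$ of $W$.* The poses $p\oplus x$ with $p\in\Lambda$ then lie in one goal belief. For navigation, we choose the candidate of $x$. For localization, $\Lambda$ consists of one pose, and we choose the candidate of that pose. Either way, every pose of $F$ is refuted by $W$ or $V$.

*Case 2: otherwise.* Every $p\in\Lambda$ then has $t_\Pi(p)>L$, so that $w(\Lambda)\le w(b)/2$. We choose an arbitrary candidate.

Run the refinement method for the chosen candidate. Let $E\subseteq b$ be the set of poses that $W$ or $V$ refutes, both taken as routes for $b$. Let $c$ be a class that is open at termination. Line 3 does not apply to it, and so the guarantee of $\mathrm{Route}$ implies:

$$\text{every route for } c \text{ refutes less than } \tfrac14 \text{ of the weight of } c \text{ and less than } \tfrac14 \text{ of the weight of } S(c). \tag{2}$$

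Call $c$ *divergent* if $r_c(y)\ne r_b(y)$ for some relative pose $y$ on $W$ or $V$.

Suppose first that $c$ is divergent. Take one of the two routes that contains such a relative pose, and let $y$ be the first one on it. The predictions for $c$ and $b$ agree before $y$, so the prefix that ends at $y$ is a route for $c$. By (2), poses of weight more than $\frac34w(c)$ confirm this prefix as a route for $c$. All of them satisfy $o(p,y)=r_c(y)\ne r_b(y)$. They thus belong to $E$, and their weight is at most $w(b)/2$ by (1). Consequently,

$$w(c\cap E)>\tfrac34w(c)\quad\text{and}\quad w(c)<\tfrac23w(b)\qquad\text{if } c \text{ is divergent.} \tag{3}$$

Suppose now that $c$ is not divergent. Then $W$ and $V$ are routes for $c$ as well, with the same predictions as for $b$. By (2),

$$w(S(c)\cap E)<\tfrac12w(S(c))\quad\text{and}\quad w(c\cap\Lambda)>\tfrac34w(c)\qquad\text{if } c \text{ is not divergent.} \tag{4}$$

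In Case 1, we show by downward induction on the stage that every open class $c$ is divergent. At stage $J$, we have $S(c)\subseteq F\subseteq E$. At an earlier stage, $S(c)$ is a disjoint union of open classes of the next stage. These are divergent by the induction hypothesis, so (3) gives $w(S(c)\cap E)\ge\frac34w(S(c))$. In both situations, the first inequality of (4) fails and $c$ is divergent. By (3), every open class thus has weight less than $\frac23w(b)$.

In Case 2, (3) gives the same bound for divergent classes. Every other open class satisfies $\frac34w(c)<w(\Lambda)\le\frac12w(b)$ by (4), which gives the bound again.

In both cases, the method accepts on Line 6. ■

### 4.3 Upper Bound on the Plan-Execution Time

A worst-case optimal plan satisfies the assumption of Theorem 3 for every $b$ with $L=D$. Thus, Line 2 of Staged Probing always succeeds with $L\le D$.

Let $t(p)$ be the number of actions that Staged Probing executes from start pose $p$, and let $L(p)$ be the largest look-ahead on this run. We charge the probes of every episode to the decrease of $\log w(b)$.

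**Theorem 4** *Staged Probing solves the task from every $p\in b_{start}$. It satisfies $L(p)\le D$ and*
$$t(p)\le\big(1+168\,\alpha(L(p))\log K\big)\,L(p).$$

**Proof:** Write $\alpha=\alpha(L(p))$. By Theorem 2(b), stages $0,\dots,j$ of an episode together contain at most $14\alpha2^j$ probes.

Suppose that an episode ends in an open class $c$ of stage $j$. If $j=0$, then $w(c)\le\frac23w(b)$ since the candidate was accepted. If $j\ge1$, then $c$ consists of suspects of a closed class of stage $j-1$, and Theorem 2(a) gives $w(c)\le w(b)2^{-2^{j-1}}$. In both cases $\log(w(b)/w(c))\ge2^{j-1}$. The episode thus executes at most $28\alpha\log(w(b)/w(c))$ probes.

The weight decreases with every such episode, so some episode reaches Line 7. Its class $c$ of stage $J$ is closed, and hence $w(c\cap F)\le\theta_J<1$. The weights are positive integers, so $c\cap F=\emptyset$, and executing $V$ solves the task.

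This last episode executes at most $28\alpha\log w(b)$ probes. If $w(b)\ge2$, this follows from $2^J\le2\log w(b)$. If $w(b)=1$, no class can be split and there are no probes.

The bounds telescope to $28\alpha\log K$ probes of at most $6L(p)$ actions each. Executing $V$ adds at most $L(p)$ actions. ■

**Theorem 5** *Under the assumptions of Section 4.1, Staged Probing with unit weights solves every localization task and every goal-directed navigation task with*
$$O\big(D\log(2D)\log(2k)\big)=O(\log^2 n)\cdot D$$
*actions. Given access to the map, its planning time and memory are polynomial in $k$ and $D$.*

**Proof:** The bound on the actions is Theorem 4 with $K=k\le n$ and $D<n^2$. A run has $O(\log(2k))$ episodes. Each tries at most $D$ look-aheads and $O(k+D^2)$ candidates per look-ahead. By Theorem 2, each refinement makes polynomially many calls of $\mathrm{Route}$, on graphs with $O(D^2)$ vertices. ■

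### 4.4 Lower Bound on the Plan-Execution Time

Min-Max LRTA* exceeds $D$ actions on only finitely many runs [11, Theorem 6]. One might therefore hope to beat Theorem 5 by learning. The next theorem shows that polynomially many runs do not suffice to lower the exponent, even if the start pose never changes.

**Theorem 6** *Let $\varepsilon>0$. Consider a deterministic method for localization tasks, or for goal-directed navigation tasks, with arbitrary start beliefs. Assume that it spends polynomial time on each run, and allow it to keep information between runs. Suppose that, whenever a task is repeated from the same start pose, one of the first polynomially many runs executes at most $(\log n)^{2-\varepsilon}D$ actions. Then NP has quasi-polynomial Las Vegas algorithms.*

**Proof:** See Appendix A.1. ■

## 5 Features of Staged Probing

### 5.1 Heuristic Knowledge

Min-Max LRTA* benefits from admissible initial u-values, and Koenig notes that informed ones are hard to find for localization [11, Section 6.2.1]. Staged Probing supplies them for both tasks.

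For a non-goal belief $b$, simulate the method with start belief $b$ and unit weights from every $p\in b$, and set $u(b):=\max_pL(p)$. This takes polynomial time. Staged Probing is itself a plan, so Theorem 4 gives
$$u(b)\le gd(b)\le O(\log^2n)\,u(b).$$

### 5.2 Average-Case Plan-Execution Time

Koenig discusses the worst-case and the average-case objective as alternatives [11, Section 6.6]. Up to our factor, there is no need to choose between them. The reason is that Theorem 3 requires a plan to be fast on only half of the weight. We round the prior to integer weights, as is common for decision trees [13].

**Theorem 7** *Let $\pi$ be a probability distribution on $b_{start}$, and let $w(p):=1+\lfloor n^3\pi(p)\rfloor$. Under the assumptions of Section 4.1, Staged Probing with these weights has polynomial planning time and satisfies*
$$\max_pt(p)=O(\log^2n)\cdot D\qquad\text{and}\qquad \mathbb E_\pi[t(p)]=O(\log^2n)\cdot\min_\Pi\mathbb E_\pi[t_\Pi(p)].$$

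**Proof:** We have $K\le2n^3$. The planning time is thus polynomial, and Theorem 4 gives $t(p)=O(\log^2n)\,L(p)$ with $L(p)\le D$. It remains to bound $\mathbb E_\pi[L(p)]$.

Fix a plan $\Pi$. We claim that, for every integer $T\ge0$,
$$w(\{p:L(p)>T\})\le2\,w(\{p:t_\Pi(p)>T\}). \tag{5}$$
For $T=0$, this holds since $t_\Pi(p)\ge1$. Let $T\ge1$. For every pose with $L(p)>T$, take the set $b$ of the first episode of its run whose look-ahead exceeds $T$. The set of an episode consists of exactly the poses whose runs reach that episode, so any two of the chosen sets are equal or disjoint. No candidate was accepted for them with look-ahead $T$. By Theorem 3, more than half of the weight of each of them has $t_\Pi(p)>T$. Summing over the sets proves (5).

Summing (5) over $T=0,\dots,D-1$ gives
$$
n^3\,\mathbb E_\pi[L(p)]\le\sum_pw(p)L(p)\le2\sum_pw(p)\min(t_\Pi(p),D)\le2nD+2n^3\,\mathbb E_\pi[t_\Pi(p)].
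$$
Since $D<n^2$ and $t_\Pi(p)\ge1$, it follows that $\mathbb E_\pi[L(p)]\le4\,\mathbb E_\pi[t_\Pi(p)]$. ■

## 6 Alternative Approaches

The Information-Gain Method [5] repeatedly executes a short plan that shrinks the belief. Dudek, Romanik, and Whitesides [4] proved that localization with minimal travel is NP-hard in polygons and obtained a factor of $k-1$. Tovey and Koenig [15] showed logarithmic hardness of approximation in gridworlds.

The closest work is [12]. Predicting by majority, retracing probes, and reducing from the group Steiner tree problem all come from there. Gupta, Nagarajan, and Ravi [6] obtained a factor of $O(\log^2n\log k)$ for the average cost of identifying one of $k$ scenarios in a metric space. Both results concern identification, where each scenario has one correct answer.

Without travel costs, our direct approach corresponds to combining certificates with halving, as in query learning [8]. Cicalese, Laber, and Saettler [3] approximate the worst-case and the expected cost simultaneously when the correct answers partition the scenarios. The product in the proof of Theorem 2 resembles their counting of pairs.

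In navigation, one start pose can have many correct answers, namely all relative poses that lead to a goal pose. Such overlapping answers have been studied as decision region determination [10, 14], with guarantees on the expected cost that deteriorate as the overlap grows. Our bounds do not depend on the overlap. The refinement method and Theorem 3 are the new ingredients that make this possible.

## 7 Actuator Uncertainty and Future Work

Staged Probing relies on being able to undo its probes exactly. Min-Max LRTA* needs only that the task remain solvable, and so tolerates some actuator uncertainty [11, Section 6.6]. We show that this weaker condition is not enough for efficient near-optimal planning.

Divide the forward actions of a run into consecutive blocks of $B\ge2$. In a *task with drift*, nature can let at most one action in each block fail. The robot then stays where it is and is not told of the failure. Turning and sensing remain exact. Beliefs and the minimax goal distance now range over the failures as well as the start poses.

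**Theorem 8** *Let $\varepsilon>0$. Unless P = NP, no deterministic polynomial-time method solves goal-directed navigation tasks with drift, with $B$ part of the input, within a factor $n^{1/2-\varepsilon}$ of the minimax goal distance. This holds even for tasks that remain solvable from every belief.*

**Proof:** See Appendix A.2. ■

The proof uses blocks whose length grows with the instance. It does not cover a constant $B$ or a bounded total number of failures, and we leave both cases open. A factor of $\log^\varepsilon n$ also remains between Theorems 5 and 6. Finally, we have not optimized the constants of Staged Probing or evaluated it experimentally.

## 8 Conclusions

We studied how many additional actions a robot with unknown start pose has to accept in return for polynomial planning time. For mazes with exact actuators and sensors, a factor of $O(\log^2n)$ suffices, for arbitrary sets of goal poses and for the worst and the average case at once. Under a standard complexity assumption, polynomially many runs of learning cannot lower the exponent. Reaching a goal without localizing can thus be approximated as well as localization itself, although the robot does not know in advance which poses it needs to tell apart.

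## A Appendix: The Proofs

### A.1 Proof of Theorem 6

In the group Steiner tree problem on trees, one is given a rooted tree with $N$ nodes, edge lengths, and groups $g_1,\dots,g_m$ of nodes. The objective is a subtree of minimal length $\mathrm{OPT}$ that contains the root and meets every group. Halperin and Krauthgamer [7] proved that, for every fixed $\delta>0$, a polynomial-time approximation within $\log^{2-\delta}$ of the instance size implies that NP has quasi-polynomial Las Vegas algorithms.

We can assume that no group contains the root. We can also assume that the lengths are integers between 1 and $N$. To this end, guess the length $\lambda$ of the longest edge of an optimal subtree, delete all longer edges and the nodes below them, and replace every length $\ell$ by $\max(1,\lceil N\ell/\lambda\rceil)$. This loses at most a factor of two.

*The maze.* Let $\Delta:=m+4$ and $\sigma:=\Delta N$. Number the nodes in depth-first order. Place node $v$ in column $\Delta v$, with a number of rows below the root equal to $\sigma$ times its distance from the root. Connect each parent to each child by a corridor that runs right along the row of the parent and then down the column of the child. The descendants of a node occupy consecutive columns, so these corridors form a tree. An edge of length $\ell$ has a horizontal part of at most $\sigma$ squares and its own vertical part of $\sigma\ell$ squares.

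Place copies $0,\dots,m$ of this tree side by side. In copy $i\ge1$, add a dead end of $i$ squares to the left of every node of $g_i$. These dead ends touch no other corridors, by the choice of $\Delta$.

From the root of each copy, a shaft of $R$ squares leads upward, and one corridor joins the tops of all shafts. We choose $R$ polynomially bounded but larger than $\sigma N^2$ and than the total width. The maze is connected. The shafts are its longest corridors and are joined at one end only, so it has no rotational symmetry and localization is possible.

The start belief consists of the $m+1$ root squares, facing down. For navigation, the goal poses are those on the root square of copy 0 and those on the last square of each added dead end.

*The minimax goal distance.* The robot can traverse an optimal subtree depth-first and return to the root. If it sees an added dead end, it walks to its last square, which is a goal and identifies the copy. If it sees none, it is at the root of copy 0. Thus, $D=O(\sigma\cdot\mathrm{OPT})$ for both tasks.

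*Short runs yield short subtrees.* Consider a run from the root of copy 0 with $t<R$ actions. Suppose that it visits no node of some group $g_i$. The same actions then produce the same observations in copy $i$, so the robot has not localized itself. It has not solved the navigation task either. It would have to stop on the root square of copy 0, and the root square of copy $i$ is not a goal.

Hence the visited nodes form a feasible subtree of length at most $t/\sigma$. If $t\ge R$, the whole tree has length at most $t/\sigma$.

We now simulate polynomially many runs from the root of copy 0 and keep the shortest. This yields a subtree of length $O((\log n)^{2-\varepsilon})\cdot\mathrm{OPT}$. Since $n$ is polynomial in the instance size, the result of [7] applies. ■

### A.2 Proof of Theorem 8

It is NP-complete to decide whether a connected grid graph with vertices $z_1,\dots,z_N\in\mathbb Z^2$ has a Hamiltonian cycle [9]. We assume that $N\ge4$ and $z_1=(0,0)$. If there is no such cycle, every closed rectilinear tour through all vertices has length at least $N+1$.

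*The maze.* Let $B:=5N^2$, and let $R\ge2NB$ be chosen below. The maze is a row of $N$ square rooms of side $2R+3$, joined by doors at their corners. In each room we use coordinates $(x,y)$ relative to its center.

Room 1 is empty. In room $j\ge2$, an obstacle blocks all squares whose coordinates both differ by at most $N$ from those of $Bz_j$. The start belief consists of the $N$ centers, facing north.

The goal poses are all poses next to a wall or obstacle, and all poses in room 1 with
$$|x+y|\le N/2\qquad\text{and}\qquad|x|+|y|\le N.$$
Moving forward until a wall appears solves the task from every belief.

*If there is a Hamiltonian cycle,* the robot follows it with $B$ forward actions per edge and stops if it sees a wall. Each edge is one block, so the robot never drifts by more than $N$ squares. In room $j\ge2$, it therefore meets the obstacle.

In room 1, half of the edges increase $x+y$ and half decrease it. The failures thus leave the robot with $|x+y|\le N/2$ and $|x|+|y|\le N$. The minimax goal distance is at most $N(B+2)\le6N^3$.

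*If there is no Hamiltonian cycle,* consider the run of any plan in room 1 without failures. Suppose that it stops after fewer than $R$ actions, $f$ of which are forward actions. The robot never sees a wall, and so it stops within rectilinear distance $N$ of the center.

For every $j\ge2$, its path must come within rectilinear distance $2N+1$ of $Bz_j$. Otherwise, the final belief would contain a pose in room $j$ that is not next to a wall. Adding detours of total length at most $4N^2$ turns the path into a closed tour through all points $Bz_j$. Hence
$$f\ge(N+1)B-4N^2>NB,$$
and the forward actions extend over at least $N+1$ blocks.

Select one forward action in each block. In one scenario, nature lets those selected actions fail that increase $x+y$. In another, it lets those fail that decrease $x+y$. The robot sees no wall in either scenario, so both final poses are in its belief. Their values of $x+y$ differ by at least $N+1$, so one of them is not a goal pose. This is a contradiction, and the run has at least $R$ actions.

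We have $n=O(NR^2)$. If $R$ is a sufficiently large fixed power of $N$, then $6N^3n^{1/2-\varepsilon}<R$. A method with the claimed factor then finishes the failure-free run in room 1 in fewer than $R$ actions if and only if there is a Hamiltonian cycle. ■

## References

[1] A. Belgi and Z. Nutov. Group Steiner tree and directed submodular orienteering. arXiv:2612.31745, 2026.

[2] C. Chekuri and M. Pál. A recursive greedy algorithm for walks in directed graphs. In *Proceedings of the Symposium on Foundations of Computer Science*, 2005. (Achieves a logarithmic factor for the problem of Theorem 1 in quasi-polynomial time.)

[3] F. Cicalese, E. Laber, and A. Saettler. Diagnosis determination: Decision trees optimizing simultaneously worst and expected testing cost. In *Proceedings of the International Conference on Machine Learning*, 2014.

[4] G. Dudek, K. Romanik, and S. Whitesides. Localizing a robot with minimum travel. *SIAM Journal on Computing*, 27(2):583–604, 1998.

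[5] M. Genesereth and I. Nourbakhsh. Time-saving tips for problem solving with incomplete information. In *Proceedings of the National Conference on Artificial Intelligence*, pages 724–730, 1993.

[6] A. Gupta, V. Nagarajan, and R. Ravi. Approximation algorithms for optimal decision trees and adaptive TSP problems. *Mathematics of Operations Research*, 42(3), 2017.

[7] E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. In *Proceedings of the Symposium on Theory of Computing*, 2003.

[8] T. Hegedüs. Generalized teaching dimensions and the query complexity of learning. In *Proceedings of the Conference on Computational Learning Theory*, 1995.

[9] A. Itai, C. Papadimitriou, and J. Szwarcfiter. Hamilton paths in grid graphs. *SIAM Journal on Computing*, 11(4):676–686, 1982.

[10] S. Javdani, Y. Chen, A. Karbasi, A. Krause, J. A. Bagnell, and S. Srinivasa. Near optimal Bayesian active learning for decision making. In *Proceedings of the International Conference on Artificial Intelligence and Statistics*, 2014.

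[11] S. Koenig. Minimax real-time heuristic search. Technical Report GIT-COGSCI-2001/02, Georgia Institute of Technology, 2001.

[12] S. Koenig, J. Mitchell, A. Mudgal, and C. Tovey. A near-tight approximation algorithm for the robot localization problem. *SIAM Journal on Computing*, 39(2):461–490, 2009.

[13] S. R. Kosaraju, T. Przytycka, and R. Borgstrom. On an optimal split tree problem. In *Proceedings of the Workshop on Algorithms and Data Structures*, 1999.

[14] F. Navidi, P. Kambadur, and V. Nagarajan. Adaptive submodular ranking and routing. *Operations Research*, 68(3), 2020.

[15] C. Tovey and S. Koenig. Gridworlds as testbeds for planning with incomplete information. In *Proceedings of the National Conference on Artificial Intelligence*, pages 819–824, 2000.
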